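\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{sm}}}
\newcommand{\Ussm}{\mathfrak{U}_{\mathrm{ssm}}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
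\newcommand{\rc}{\mathscr{R}}
\newcommand{\trc}{\widetilde{\mathscr{R}}}
\newcommand{\eom}{\mathscr{G}}
\newcommand{\cone}{\mathscr{M}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\Vo}{\mathscr{V}_{\circ}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Sobl}{\mathscr{W}_{\mathrm{loc}}}
\newcommand{\hr}{\hat\varrho}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\df}{:=}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A necessary and sufficient structural hypothesis]
{A necessary and sufficient structural hypothesis for the robust existence
of optimal stable controls in ergodic control of jump diffusions}
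\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the ergodic control of a nondegenerate diffusion with compound Poisson
jumps, controlled through its drift, when some stable Markov control has finite cost.
The existence of an optimal control is usually derived from near-monotonicity of the
running cost, from uniform stability, or from a structural hypothesis combining the two.
We prove a converse. The minimum over stable stationary Markov controls is attained for
all sufficiently small bounded continuous perturbations of the running cost if and only
if this cost has the same average, under every such control, as some lower
semicontinuous near-monotone cost. The threshold for the oscillation of the
perturbations is exactly the gap between a \emph{cost at infinity} and the optimal value.
A second theorem of the same form characterizes when, in addition, no admissible control
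does better in the vanishing discount limit.

If the L\'evy measure has compact support, and in particular for continuous diffusions,
a positive gap also yields a solution of the Hamilton--Jacobi--Bellman equation whose
minimizing selectors are precisely the optimal stable controls, and a near-monotone
representative of the cost which is continuous.
\end{abstract}

\subjclass[2020]{Primary: 93E20, 60J76. Secondary: 60J60, 90C40, 35F21}
\keywords{controlled jump diffusions, ergodic control, near-monotone cost,
structural hypothesis, occupation measures, escape of mass, HJB equation}

\maketitle

\section{Introduction}

Existence theorems for ergodic control on a noncompact state space rest on a hypothesis
which keeps probability mass from drifting to infinity. Two such hypotheses go back to
Borkar and Ghosh \cite{BG88}, and they organize the theory in \cite{ABG12}. Either the
dynamics are uniformly stable, or the running cost is \emph{near-monotone}, which means
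that its lower limit at infinity exceeds the optimal value. Both can fail for many-server
networks. This led Arapostathis, Biswas and Pang \cite{ABP15} to a general structural
hypothesis, which asks for a coercive cost on one part of the state space and for a
stabilizing drift on the rest. For diffusions with compound Poisson jumps, the
near-monotone case is treated in \cite{ACPZ19}, and Arapostathis, Pang and Zheng
\cite{APZ20} develop the theory under the structural hypothesis. All these conditions
are sufficient. In this paper we ask what is necessary.

Solvability for a single running cost implies no structure, as the zero cost shows.
However, each of the hypotheses above gives solvability for all small bounded
perturbations of the cost, and it is this property that we characterize. We work with
the model of \cite{APZ20}: a nondegenerate diffusion with compound Poisson jumps,
controlled through the drift, with a continuous running cost $\rc\ge0$. We assume that
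the infimum $\hr$ of the average cost over stable stationary Markov controls is finite,
and we call $\rc$ \emph{solvable} if it is attained. No Lyapunov function and no moment
of the L\'evy measure is assumed. Let $\varrho_\infty$ be the least cost per unit mass
that is carried to infinity along sequences of stable controls. Our main result,
Theorem~\ref{T6.1}, states that for each $\varepsilon\in(0,\infty]$ the following are
equivalent:
\begin{itemize}
\item $\rc+h$ is solvable for every bounded continuous $h$ with oscillation less than
$\varepsilon$;
\item $\varrho_\infty\ge\hr+\varepsilon$;
\item some lower semicontinuous cost, possibly extended-valued, has the same average as
$\rc$ under every stable control, and has lower limit at least $\hr+\varepsilon$ at
infinity.
\end{itemize}
Thus, up to a change of the cost which no stable control can detect, near-monotonicity
is the only way in which the problem can be robustly solvable. Uniform stability and the
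structural hypothesis are instances of the case $\varepsilon=\infty$, in which the new
cost is coercive. For a cost with a finite limit at infinity, robust solvability forces
either near-monotonicity of the cost itself or tightness of the set of invariant
measures (Corollary~\ref{C6.2}).

We next compare with all admissible controls. Theorem~\ref{T6.2} characterizes, through
a discounted version $\varrho^\flat_\infty\le\varrho_\infty$ of the cost at infinity,
when the optimal stable control is also robustly optimal in the vanishing discount limit.
The criterion of \cite{APZ20}, an upper limit of time averages, lies between our two
criteria. For it, $\varrho_\infty>\hr$ is necessary and $\varrho^\flat_\infty>\hr$ is
sufficient (Corollary~\ref{C6.3}). We do not decide the cases in between.

When the L\'evy measure has compact support, the inequality $\varrho_\infty>\hr$ also
suffices for the Hamilton--Jacobi--Bellman (HJB) equation and for verification of
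optimality among stable controls (Theorem~\ref{T7.1}). The near-monotone cost can then
be taken continuous and of the form $\rc+\Ag V$, where $\Ag$ is the generator
(Theorem~\ref{T7.2}). For $\varepsilon=\infty$ this recovers the two differential
inequalities of the structural hypothesis from solvability alone, although without a
lower bound on the Lyapunov function. To our knowledge these results are new also for
diffusions without jumps.

The proof of necessity has three parts. The first is a construction in the manner of
James' theorem on weak compactness \cite{James} and of its convex version in
\cite{JST06}. It shows that a reward placed far from the origin hardly changes the
optimal value. This is enough when $\varepsilon=\infty$, but for finite $\varepsilon$ it
constrains only nearly optimal controls. The second part, which is the main one, removes
this restriction by detaching the escaping mass from an arbitrary sequence of controls
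and attaching it to the optimal one. This requires a pointwise comparison of occupation
measures, and the Harnack inequality may fail in the presence of jumps
\cite[Example~1.1]{ACPZ19}. We obtain the comparison by stopping the process when a
Girsanov density reaches a given level. The third part builds the new cost by convex
duality.

Several ideas have antecedents elsewhere. A gap between a global value and a value at
infinity is familiar from Persson's formula \cite{Persson} and from
concentration-compactness \cite{Lions}. Closest to our setting, Riquelme and Velozo
\cite{RV20} define a value at infinity in the ergodic optimization of geodesic flows,
and show, by closing excursions into periodic orbits, that a gap is sufficient for the
existence of a maximizing measure. Converse results of a different kind are known for
bounded solutions of the optimality equation of Markov decision processes \cite{CC89},
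and for dissipativity in deterministic control \cite{MAA15}. The derivation of an
optimality equation from the Poisson equation of an optimal control, by means of a split
chain, appears for near-monotone Markov decision processes in \cite{AB19}.

\subsection{Organization of the paper}
Section~\ref{S2} describes the model and defines the cost at infinity, and
Section~\ref{S3} evaluates or bounds it in examples. Section~\ref{S4} expresses it in
terms of equivalent running costs. Section~\ref{S5} contains the splicing construction.
The characterizations are proved in Section~\ref{S6}, and Section~\ref{S7} treats the
HJB equation.

\subsection{Notation}
We write $B_r$ for the open ball of radius $r$ about the origin, $\tau_r$ for the exit
time from $B_r$, and $\Leb_r$ for Lebesgue measure restricted to $B_r$. Fix a smooth
nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on
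$[1,\infty)$. For $r\ge1$ let
\begin{equation*}
\chi_r(x)\,\df\,\chi(\abs{x}-r)\,,\qquad \psi_r\,\df\,1-\chi_r\,.
\end{equation*}
The subscripts in $\Cc_b$, $\Cc_0$, and $\Cc_c$ indicate continuous functions which are
bounded, vanish at infinity, and have compact support, respectively. Sobolev spaces are
denoted by $\Sob^{2,p}$, and $\osc h\df\sup h-\inf h$.

Measures are nonnegative, $\mu(f)\df\int f\,\D\mu$, and $\cP(\cdot)$ denotes the set of
probability measures. Vague convergence is tested against $\Cc_c$. Kernels act on
functions from the left and on measures from the right.

\section{The model and assumptions}\label{S2}

The state process in $\Rd$ solves
\begin{equation}\label{E-sde}
\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t+\D L_t\,,
\end{equation}
where $W$ is a standard Wiener process and $L$ is an independent compound Poisson process
with L\'evy measure $\nu$. The compensator used in \cite{APZ20} is absorbed in $b$. The
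following is in force throughout.

\begin{assumption}\label{A2.1}
The action space $\Act$ is compact and metrizable. The functions $b$ and $\sigma$ are
continuous, of at most affine growth, and locally Lipschitz in $x$ uniformly in $u$. The
$d\times d$ matrix $\sigma(x)$ is nonsingular for every $x$. The measure $\nu$ is finite,
possibly zero.
\end{assumption}

We use relaxed controls. Let $\Uadm$ be the set of non-anticipative controls, and $\Usm$
the set of stationary Markov controls, that is, Borel kernels $v(\D u\,|\,x)$. Put
$\cZ\df\Rd\times\Act$, $f_v(x)\df\int f(x,u)\,v(\D u\,|\,x)$, and
$(\mu\otimes v)(\D x,\D u)\df\mu(\D x)\,v(\D u\,|\,x)$. The marginal on $\Rd$ of a measure
$\xi$ on $\cZ$ is denoted by $\bar\xi$. With $a\df\frac12\sigma\sigma^{\mathsf T}$, the
controlled generator is
\begin{equation*}
\Ag\varphi(x,u)\,\df\,a^{ij}(x)\partial_{ij}\varphi(x)+b^i(x,u)\partial_i\varphi(x)
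+\int_\Rd\bigl(\varphi(x+z)-\varphi(x)\bigr)\,\nu(\D z)\,,
\end{equation*}
and $\Ag_v\varphi\df(\Ag\varphi)_v$. Note that $\Ag$ maps $\Cc_c^2(\Rd)$ into
$\Cc_0(\cZ)$.

Under $v\in\Usm$, equation \eqref{E-sde} has a unique solution, which is strong Markov
\cite[Section~2]{APZ20}. We denote its semigroup by $P^v_t$ and its normalized resolvent
by $R^v_\alpha\df\alpha\int_0^\infty\E^{-\alpha t}P^v_t\,\D t$. We use four standard
properties.

\smallskip
\noindent\textbf{(P1)} If $w$ is bounded and Borel, then $R^v_1w\in\Sobl^{2,p}(\Rd)$ for
all $p<\infty$, and $\Ag_vR^v_1w=R^v_1w-w$ a.e. This follows from the same property of
diffusions \cite[Appendix~A]{ABG12} by conditioning on the first jump. It\^o's formula
applies, up to bounded stopping times not exceeding $\tau_R$, to every
$\varphi\in\Sobl^{2,p}(\Rd)$, $p>d$, for which $\int\abs{\varphi(\cdot+z)}\,\nu(\D z)$ is
locally bounded \cite[Lemma~4.1]{ACPZ19}.

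\smallskip
\noindent\textbf{(P2)} For each $r\ge1$ there is $c_r>0$ such that
$R^v_1(x,\cdot)\ge c_r\Leb_r$ for all $x\in B_r$ and $v\in\Usm$. Indeed, before the first
jump $X$ is a diffusion whose generator can be written on $B_{r+1}$ in divergence form
with bounded coefficients, and the lower bound of \cite{Aronson} applies to its killed
transition density.

\smallskip
\noindent\textbf{(P3)} For all $r$ and $T$, $\Prob^v_x(\tau_R\le T)\to0$ as $R\to\infty$,
uniformly in $x\in B_r$ and $v\in\Usm$. This is a consequence of the affine growth and
the finiteness of $\nu$.

\smallskip
By (P2), $R^v_1$ has at most one invariant probability measure. If it exists, we call $v$
\emph{stable}, write $v\in\Ussm$, denote the measure by $\mu_v$, and put
$\pi_v\df\mu_v\otimes v$. For $\alpha\ge0$ and $\eta\in\cP(\Rd)$ let
\begin{equation}\label{E-occ}
\eom_\alpha(\eta)\,\df\,\bigl\{\xi\in\cP(\cZ)\colon
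\xi(\Ag\varphi-\alpha\varphi)=-\alpha\,\eta(\varphi)\ \ \forall\,\varphi\in\Cc_c^2(\Rd)\bigr\}\,,
\end{equation}
and write $\eom$ for $\eom_0(\eta)$, which does not depend on $\eta$.

\smallskip
\noindent\textbf{(P4)} We have $\eom=\{\pi_v\colon v\in\Ussm\}$, and
$\eom_\alpha(\eta)=\{\eta R^v_\alpha\otimes v\colon v\in\Usm\}$ for $\alpha>0$. This is the
controlled form of Echeverr\'ia's theorem \cite{Ech82,KS98}. In either case
$\xi=\bar\xi\otimes v\in\eom_\alpha(\eta)$ satisfies
\begin{equation}\label{E-exc}
\bar\xi P^v_t\,\le\,\E^{\alpha t}\,\bar\xi\qquad\forall\,t\ge0\,.
\end{equation}

Let $\cone\df\{t\pi\colon t\ge0,\ \pi\in\eom\}$. This is the set of finite measures on
$\cZ$ which annihilate $\Ag\varphi$ for all $\varphi\in\Cc_c^2(\Rd)$. If
$\xi_n\in\eom_{\alpha_n}(\eta)$ and $\alpha_n\to0$, then every vague limit of $\{\xi_n\}$
lies in $\cone$.

\subsection{The ergodic control problem}
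Let $\rc\colon\cZ\to[0,\infty)$ be continuous. For a Borel function $f$ which is bounded
below, put $\hr(f)\df\inf_{\pi\in\eom}\pi(f)$, and abbreviate $\hr\df\hr(\rc)$. Our only
other standing hypothesis is the following.

\begin{assumption}\label{A2.2}
Some $v\in\Ussm$ has $\pi_v(\rc)<\infty$.
\end{assumption}

The average cost of $U\in\Uadm$ and the discounted value are
\begin{equation*}
\varrho_U(x)\,\df\,\limsup_{T\to\infty}\frac1T\Exp^U_x\int_0^T\rc(X_t,U_t)\,\D t\,,\qquad
V_\alpha(x)\,\df\,\inf_{U\in\Uadm}\Exp^U_x\int_0^\infty\E^{-\alpha t}\rc(X_t,U_t)\,\D t\,.
\end{equation*}
By Dynkin's formula and (P4), $\alpha V_\alpha(x)$ is the infimum of $\xi(\rc)$ over
$\eom_\alpha(\delta_x)$.

\begin{definition}\label{D2.1}
A control $v\in\Ussm$ with $\pi_v(\rc)=\hr$ is an \emph{optimal stable control}. The cost
$\rc$ is \emph{solvable} if such a control exists. It is \emph{strongly solvable} if, in
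addition, $\liminf_{\alpha\searrow0}\alpha V_\alpha(x)\ge\hr$ for every $x\in\Rd$. The same
terms apply to $\rc+h$ with $h\in\Cc_b(\cZ)$.
\end{definition}

Optimality for the criterion of \cite{APZ20} gives the following property:
\begin{equation}\label{E-opt}
\text{some }v\in\Ussm\text{ satisfies }\pi_v(\rc)\le\varrho_U(x)
\text{ for all }x\in\Rd\text{ and }U\in\Uadm\,.
\end{equation}
Strong solvability implies \eqref{E-opt}, since
$\limsup_{\alpha\searrow0}\alpha V_\alpha(x)\le\varrho_U(x)$. In turn, \eqref{E-opt} implies
solvability, since by the ergodic theorem $\varrho_{v'}(x)=\pi_{v'}(\rc)$ for
$\mu_{v'}$-a.e.\ $x$ whenever $v'\in\Ussm$.

\subsection{The cost at infinity}
We use the convention $0\cdot\infty=0$.

\begin{definition}\label{D2.2}
The \emph{cost at infinity} $\varrho_\infty$ is the largest $\lambda\in[0,\infty]$ such that
\begin{equation}\label{E-inf}
\liminf_{n\to\infty}\,\xi_n(\rc)\,\ge\,\zeta(\rc)+\lambda\bigl(1-\zeta(\cZ)\bigr)
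\end{equation}
whenever $\xi_n\in\eom$ and $\xi_n\to\zeta$ vaguely. We define $\varrho^\flat_\infty$ in the
same way, but admit all sequences $\xi_n\in\eom_{\alpha_n}(\delta_x)$, where $x\in\Rd$ is
fixed and arbitrary, $\alpha_n\ge0$, and $\alpha_n\to0$.
\end{definition}

Inequality \eqref{E-inf} always holds with $\lambda=0$, so both numbers are well defined,
and $\varrho^\flat_\infty\le\varrho_\infty$. They do not change if a function in
$\Cc_0(\cZ)$ is added to $\rc$.

\begin{definition}\label{D2.3}
A lower semicontinuous function $\trc\colon\cZ\to(-\infty,\infty]$, bounded below, is
\emph{equivalent} to $\rc$ if $\pi(\trc)=\pi(\rc)$ for all $\pi\in\eom$, infinite values
included. Put
\begin{equation*}
\Lambda(\trc)\,\df\,\liminf_{\abs{x}\to\infty}\,\inf_{u\in\Act}\,\trc(x,u)\,.
\end{equation*}
We call $\trc$ \emph{near-monotone} if $\Lambda(\trc)>\hr(\trc)$, and \emph{coercive} if
$\Lambda(\trc)=\infty$.
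\end{definition}

\section{Examples}\label{S3}

We use the following comparison inequality. If $\varphi\in\Cc^2(\Rd)$ and
$f,g\in\Cc(\cZ)$ are nonnegative, and $\Ag\varphi\le f-g$, then
\begin{equation}\label{E-comp}
\xi(g)\,\le\,\xi(f)+\alpha\varphi(x)\qquad\forall\,\xi\in\eom_\alpha(\delta_x)\,,\ \alpha\ge0\,.
\end{equation}
For $\alpha>0$ this follows from It\^o's formula. For $\alpha=0$, integrate the resulting
bound $R^v_\alpha(g_v\wedge k)\le R^v_\alpha f_v+(\alpha\varphi)\wedge k$ against $\mu_v$,
and let $\alpha\to0$ and then $k\to\infty$.

\begin{example}[The classical hypotheses]\label{Ex3.1}
We always have $\varrho^\flat_\infty\ge\Lambda(\rc)$, so $\varrho^\flat_\infty>\hr$ if $\rc$
is near-monotone. The structural hypothesis, which includes uniform stability in Lyapunov
form, provides a nonnegative $\Vo$ and a coercive $F\ge0$ with
$\Ag\Vo\le2(1+\rc)-F$; see \cite[(4.1)--(4.2)]{APZ20}. By \eqref{E-comp}, sequences of
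bounded cost in Definition~\ref{D2.2} are tight. Hence
$\varrho^\flat_\infty=\varrho_\infty=\infty$.
\end{example}

\begin{example}[The `V' model with a bounded delay penalty]\label{Ex3.2}
Let $\Act$ be the unit simplex, $e\df(1,\dotsc,1)$, $\sigma$ constant, $\nu$ supported in
$[0,\infty)^d$, and
\begin{equation*}
b^i(x,u)\,=\,\ell_i-\mu_ix_i+(\mu_i-\gamma_i)\langle e,x\rangle^+u_i\,,
\qquad \mu_i>0\,,\quad 0\le\gamma_i\le\mu_i\,.
\end{equation*}
Suppose that $\Ussm\neq\varnothing$. Let $\rc=\phi(\langle e,x\rangle^+)$ with $\phi\ge0$
continuous, bounded, nondecreasing, and nonconstant. This cost is not near-monotone.
Since it is bounded, the structural hypothesis would force uniform stability, which fails
for suitable parameters \cite[Example~3.2]{APZ20}.

The function $\varphi(x)=\sum_i(x_i^-)^3$ satisfies $\Ag\varphi\le C-\sum_ix_i^-$. Also,
$\sum_i\abs{x_i}=\langle e,x\rangle+2\sum_ix_i^-$. Thus, by \eqref{E-comp}, along any
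sequence in Definition~\ref{D2.2} the mass of
$\{\abs{x}\ge r,\ \langle e,x\rangle\le N\}$ is at most $C'/(r-N)$ for $r>N$. It follows
that $\varrho^\flat_\infty\ge\sup\phi$, and $\sup\phi>\hr$ by (P2).
\end{example}

\begin{example}[A periodic medium with a defect]\label{Ex3.3}
Let $b$, $\sigma$, and $\rc_{\mathrm{per}}$ be $\mathbb{Z}^d$-periodic in $x$, and let
$\rc-\rc_{\mathrm{per}}\in\Cc_0(\cZ)$. Then $\varrho^\flat_\infty$ equals the optimal ergodic
value $\varrho_{\mathrm{per}}$ of $\rc_{\mathrm{per}}$ on the torus. Indeed, along a
subsequence, $f\mapsto\lim_n\xi_n(f)-\zeta(f)$ is a positive functional on continuous
periodic functions. It has mass $1-\zeta(\cZ)$, and it annihilates $\Ag\varphi$ for periodic
$\varphi$. This gives $\varrho^\flat_\infty\ge\varrho_{\mathrm{per}}$. On the other hand, a
periodic control which is optimal on the torus is not stable on $\Rd$, since its invariant
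measure would be periodic. Its discounted occupation measures therefore tend vaguely to
zero, while their cost tends to $\varrho_{\mathrm{per}}$. So here the cost at infinity is a
homogenized quantity, in general larger than $\Lambda(\rc)=\min\rc_{\mathrm{per}}$.
\end{example}

\section{Equivalent running costs}\label{S4}

We first show that the cost at infinity is the actual lower limit of a suitable
equivalent cost. The proof uses the monotone approximation of semicontinuous affine
functions \cite[Chapter~I, \S1]{Alfsen}, whose short argument we include.

\begin{theorem}\label{T4.1}
Every $\trc$ equivalent to $\rc$ satisfies $\Lambda(\trc)\le\varrho_\infty$, and equality
holds for some such $\trc$.
\end{theorem}

\begin{proof}
Let $\overline\cZ=\cZ\cup\{\infty\}$ be the one-point compactification, and extend
$\Ag\varphi$ by zero at $\infty$ for $\varphi\in\Cc_c^2(\Rd)$. The set $\sK$ of measures in
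$\cP(\overline\cZ)$ which annihilate all these functions is convex, compact, and metrizable.
It consists of the measures $\zeta+(1-\zeta(\cZ))\delta_\infty$ with $\zeta\in\cone$ and
$\zeta(\cZ)\le1$, and convergence in $\sK$ is vague convergence of $\zeta$.

If $\trc$ is equivalent to $\rc$, its extension by the value $\Lambda(\trc)$ at $\infty$ is
lower semicontinuous on $\overline\cZ$. The portmanteau theorem then gives \eqref{E-inf} with
$\lambda=\Lambda(\trc)$. This proves the first assertion.

For the second, define the affine function
\begin{equation*}
\Phi(\xi)\,\df\,\int_\cZ\rc\,\D\xi+\varrho_\infty\,\xi(\{\infty\})\,\in\,[0,\infty]\,,
\qquad\xi\in\sK\,.
\end{equation*}
It is lower semicontinuous. To see this, write a convergent sequence as
$t_n\pi_n+(1-t_n)\delta_\infty$ with $\pi_n\in\eom$, pass to a subsequence along which $t_n$
and $\pi_n$ converge, and apply \eqref{E-inf} to $\{\pi_n\}$. Hence $\Phi(\xi)$ is the
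supremum of $\xi(f)$ over
\begin{equation*}
\sF\,\df\,\bigl\{f\in\Cc(\overline\cZ)\colon\xi'(f)<\Phi(\xi')\ \ \forall\,\xi'\in\sK\bigr\}\,.
\end{equation*}
Let $f,f'\in\sF$. The convex hull of the graphs of $\xi\mapsto\xi(f)$ and
$\xi\mapsto\xi(f')$ over $\sK$ is compact. Because $\Phi$ is affine, this hull does not meet
the closed convex epigraph of $\Phi$. A strictly separating hyperplane cannot be vertical,
since $\Phi$ is finite somewhere by Assumption~\ref{A2.2}. So there is $f''\in\sF$ with
$\xi(f'')>\xi(f)\vee\xi(f')$ on $\sK$. As $\Cc(\overline\cZ)$ is separable, we obtain
$f_n\in\sF$ such that $\xi(f_n)$ increases strictly to $\Phi(\xi)$ for every $\xi\in\sK$.

For each $n$ there is $\varphi_n\in\Cc_c^2(\Rd)$ with $f_{n+1}-f_n+\Ag\varphi_n>0$ on
$\overline\cZ$. Otherwise we could separate the affine space
$f_{n+1}-f_n+\Ag\bigl(\Cc_c^2(\Rd)\bigr)$ from the open cone of strictly positive functions.
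This would give $\xi\in\cP(\overline\cZ)$ with $\xi(f_{n+1}-f_n+\Ag\varphi)\le0$ for all
$\varphi$. Then $\xi\in\sK$ and $\xi(f_{n+1})\le\xi(f_n)$, which is false. Now set
\begin{equation*}
\trc\,\df\,f_1+\sum_{n\ge1}\bigl(f_{n+1}-f_n+\Ag\varphi_n\bigr)\,.
\end{equation*}
This function is lower semicontinuous and bounded below on $\overline\cZ$, and
$\xi(\trc)=\Phi(\xi)$ on $\sK$ by monotone convergence. Taking $\xi\in\eom$ shows that its
restriction to $\cZ$ is equivalent to $\rc$. Taking $\xi=\delta_\infty$ gives
$\Lambda(\trc)\ge\trc(\infty)=\varrho_\infty$.
\end{proof}

\section{Splicing of occupation measures}\label{S5}

Throughout this section $\hat v\in\Ussm$ is fixed, $\hat\mu\df\mu_{\hat v}$, and
$\hat\pi\df\pi_{\hat v}$. Given occupation measures $\xi_n\to\zeta$, we construct
$\theta_n\in\cone$ near $\zeta$ such that $\xi_n-\theta_n+M\hat\pi\ge0$, with $M$ independent
of $n$. In this last measure the escaping part of $\xi_n$ is kept, while the part which
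does not escape has been exchanged, up to a small error, for a multiple of $\hat\pi$.

We begin with a local estimate which is uniform over the controls.

\begin{lemma}\label{L5.1}
For each $r\ge1$, the marginals of the measures in $\eom_\alpha(\eta)$ have densities on
$B_r$ which are bounded in $L^{1+1/d}(B_r)$, uniformly over $\alpha\in[0,1]$ and
$\eta\in\cP(\Rd)$.
\end{lemma}

\begin{proof}
Let $f\in\Cc_c^\infty(B_r)$, and let $w$ be the classical solution of
$a^{ij}\partial_{ij}w=f$ in $B_{r+2}$ with zero boundary values. Then
$\norm{w}_{\Cc^1}\le C\norm{f}_{L^{d+1}}$ by \cite[Theorem~6.14 and Lemma~9.17]{GT} and
Sobolev embedding. The function $\varphi=\chi_rw$ satisfies
$\abs{\Ag\varphi-f}\le C\norm{w}_{\Cc^1}$ on $\cZ$. Thus \eqref{E-occ} gives
$\abs{\bar\xi(f)}\le C\norm{f}_{L^{d+1}}$, and the claim follows by duality.
\end{proof}

Next we introduce the potential kernel of the split chain of $\hat v$; see
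\cite{Nummelin}. Let $P\df R^{\hat v}_1$, let $\vartheta$ be the uniform distribution on
$B_1$, and let $s\df c_1\abs{B_1}\Ind_{B_1}$. By (P2), we have $s\le1$, and the kernel
$Q(x,\cdot)\df P(x,\cdot)-s(x)\vartheta$ is nonnegative. Put
\begin{equation*}
G\,\df\,\sum_{j\ge0}Q^j\,,\qquad H\,\df\,PG\,.
\end{equation*}

\begin{lemma}\label{L5.2}
We have $\vartheta G=\hat\mu/\hat\mu(s)$. For each $r\ge1$ there is a constant $C_r$ such
that
\begin{equation}\label{EL5.2A}
G\Ind_{B_r}\,\le\,C_r\,,\qquad H\Ind_{B_r}\,\le\,C_r\,,\qquad
\Leb_rH\,\le\,\frac{3}{c_r\hat\mu(s)}\,\hat\mu\,\le\,C_r\,\hat\mu\,.
\end{equation}
If $\beta$ and $\gamma$ are finite measures of equal mass, and $\beta H$ and $\gamma H$ are
finite, then
\begin{equation}\label{EL5.2B}
(\beta H-\gamma H)(\Ag_{\hat v}\varphi)\,=\,\gamma(\varphi)-\beta(\varphi)
\qquad\forall\,\varphi\in\Cc_c^2(\Rd)\,.
\end{equation}
\end{lemma}

\begin{proof}
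Note that $\hat\mu(s)>0$ by (P2). Iterating $\hat\mu=\hat\mu(s)\vartheta+\hat\mu Q$ gives
$\hat\mu\ge\hat\mu(s)\,\vartheta G$, so $\vartheta G$ is finite. Comparing masses in
$\vartheta G=\vartheta+\vartheta GQ$ gives $\vartheta G(s)=1$. Hence $\vartheta G$ is
$P$-invariant, and it equals $\hat\mu/\hat\mu(s)$.

Since $s=1-Q1$, we have $Gs\le1$, and so $GPs=GQs+\vartheta(s)\,Gs\le2$. By (P2), $Ps$ is
bounded away from zero on $B_r$. This proves the first two bounds in \eqref{EL5.2A}. From
$PG(x,\cdot)\le G(x,\cdot)+\vartheta G$ we get $\vartheta P^2G\le3\,\vartheta G$. The third
bound follows, because $c_r\Leb_r\le\vartheta P$.

Finally, $\beta H=(\beta+\beta H)P-\beta H(s)\,\vartheta$, and comparing masses gives
$\beta H(s)=\beta(\Rd)$. The same holds for $\gamma$. So the signed measure
$\Delta\df\beta H-\gamma H$ satisfies $\Delta=(\beta-\gamma+\Delta)P$. Since
$P\Ag_{\hat v}\varphi=P\varphi-\varphi$, we obtain \eqref{EL5.2B}.
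\end{proof}

The next lemma closes a long piece of trajectory under an arbitrary control into an
element of $\cone$, using only $\hat v$.

\begin{lemma}\label{L5.3}
Given $r\ge1$ and positive numbers $K$, $T$, and $\delta$, there exist $R>r$ and $M<\infty$
with the following property. For every $v\in\Usm$ and every sub-probability measure
$\gamma\le K\Leb_r$, there is a stopping time $\varsigma\le T\wedge\tau_R$ with
$\Prob^v_\gamma(\varsigma<T)\le\delta$, such that the measures
\begin{equation}\label{EL5.3A}
\begin{gathered}
\omega(f)\,\df\,\frac1T\Exp^v_\gamma\int_0^\varsigma f_v(X_t)\,\D t\,,\qquad
\beta\,\df\,\Prob^v_\gamma(X_\varsigma\in\cdot\,)\,,\\
\theta\,\df\,\omega+\frac1T\bigl(\beta H-\gamma H+KC_r\,\hat\mu\bigr)\otimes\hat v
\end{gathered}
\end{equation}
satisfy $\theta\in\cone$, $\omega\le\theta\le\omega+M\hat\pi$, $\bar\theta\le M\hat\mu$, and
\begin{equation}\label{EL5.3B}
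(\theta-\omega)(B_{r'}\times\Act)\,\le\,\frac{C_{r'}+KC_r}{T}\qquad\forall\,r'\ge1\,.
\end{equation}
\end{lemma}

\begin{proof}
By (P3), choose $R$ so that $\Prob^v_x(\tau_R\le T)\le\delta/2$ for all $x\in B_r$ and
$v\in\Usm$. The function $q\df\sigma^{-1}(b_v-b_{\hat v})$ is bounded on $B_R$, uniformly in
$v$. Under the control $v$, define the continuous process
\begin{equation*}
Y_t\,\df\,\int_0^{t\wedge\tau_R}\langle q(X_{t'}),\D W_{t'}\rangle
+\frac12\int_0^{t\wedge\tau_R}\abs{q(X_{t'})}^2\,\D t'\,,
\end{equation*}
and let $\varsigma\df T\wedge\tau_R\wedge\inf\{t\colon Y_t\ge N\}$. By Doob's inequality we
can fix $N>0$, independently of $v$ and $\gamma$, so that
$\Prob^v_\gamma(\varsigma<T)\le\delta$.

Let $\widetilde{\Exp}$ denote integration against $\E^{-Y_T}\,\D\Prob^v_\gamma$. By
Girsanov's theorem, under this measure $X$ solves \eqref{E-sde} with the control $\hat v$ up
to time $\tau_R$, the law of $L$ being unchanged. So for bounded Borel $f\ge0$, (P1) gives
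\begin{equation*}
\widetilde{\Exp}\biggl[\int_0^\varsigma\E^{-t}f(X_t)\,\D t
+\E^{-\varsigma}Pf(X_\varsigma)\biggr]\,=\,\gamma(Pf)\,.
\end{equation*}
Since $Y_\varsigma\le N$ and $\varsigma\le T$, we deduce that
\begin{equation*}
T\bar\omega+\beta P\,\le\,\E^{N+T}\,\gamma P\,.
\end{equation*}
Now $\gamma P\le\gamma H\le KC_r\,\hat\mu$ by \eqref{EL5.2A}, and $\beta H=(\beta P)G$.
Therefore both $T\bar\omega$ and $\beta H$ are bounded by $\E^{N+T}KC_r\,\hat\mu$. This gives
$\omega\le\theta\le\omega+M\hat\pi$ and $\bar\theta\le M\hat\mu$ with
$M\df(2\E^{N+T}+1)KC_r/T$.

Dynkin's formula gives $T\omega(\Ag\varphi)=\beta(\varphi)-\gamma(\varphi)$, so
$\theta\in\cone$ by \eqref{EL5.2B}. The bound \eqref{EL5.3B} follows from
$H\Ind_{B_{r'}}\le C_{r'}$.
\end{proof}

\begin{lemma}\label{L5.4}
Let $\xi_n\in\eom_{\alpha_n}(\eta)$, with $\alpha_n\ge0$ and $\alpha_n\to0$, converge vaguely
to $\zeta$. For every vague neighborhood $\sO$ of $\zeta$ there exist $M<\infty$ and
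$\theta_n\in\cone$ such that, for all large $n$,
\begin{equation*}
\theta_n\in\sO\,,\qquad\theta_n\,\le\,\xi_n+M\hat\pi\,,\qquad\bar\theta_n\,\le\,M\hat\mu\,.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\sO$ is given by finitely many inequalities
$\abs{\theta(f_i)-\zeta(f_i)}<4\delta$, where the $f_i$ are continuous, bounded by $1$ in
absolute value, and supported in $B_{r'}\times\Act$. Choose $r$ with
$\bar\zeta(B_r)>\zeta(\cZ)-\delta$. By Lemma~\ref{L5.1} the densities of $\bar\xi_n$ are
uniformly integrable on $B_r$. So there is $K$ such that the measures
$\gamma_n\df\bar\xi_n\wedge(K\Leb_r)$ have mass at least $\zeta(\cZ)-\delta$ for all large
$n$. Then choose $T$ so that the right-hand side of \eqref{EL5.3B} is at most $\delta$.

Write $\xi_n=\bar\xi_n\otimes v_n$. Let $\omega_n$ and $\theta_n'$ be given by
Lemma~\ref{L5.3} for $v_n$ and $\gamma_n$, and put $\theta_n\df\E^{-\alpha_nT}\theta_n'$. By
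\eqref{E-exc},
\begin{equation*}
\omega_n\,\le\,\frac1T\int_0^T\bigl(\bar\xi_nP^{v_n}_t\bigr)\otimes v_n\,\D t
\,\le\,\E^{\alpha_nT}\xi_n\,,
\end{equation*}
and the two asserted inequalities follow. The measures $\omega_n$ are supported in
$\overline B_R\times\Act$, and have mass at least $\zeta(\cZ)-2\delta$ for large $n$. Hence
every limit point $\omega$ of this sequence satisfies $\omega\le\zeta$ and
$(\zeta-\omega)(\cZ)\le2\delta$. Together with \eqref{EL5.3B}, this gives
$\limsup_n\abs{\theta_n(f_i)-\zeta(f_i)}\le3\delta$ for each $i$.
\end{proof}

\section{Existence of an optimal stationary Markov control}\label{S6}

Let $\mathscr{H}$ denote the set of nonnegative radial functions in
$\Cc^\infty(\Rd)\cap\Cc_0(\Rd)$. We first show that solvability under perturbations in this
class makes the optimal value insensitive to a distant reward.

\begin{lemma}\label{L6.1}
Let $\lambda\in(0,\infty)$. If $\rc+h$ is solvable for every $h\in\mathscr{H}$ with
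$h\le\lambda$, then $\hr(\rc-\lambda\psi_r)\to\hr$ as $r\to\infty$.
\end{lemma}

\begin{proof}
For $f\in\rc+\Cc_b(\cZ)$ and $t\ge0$, let $\Psi_f(t)\df\lim_{r\to\infty}\hr(f-t\psi_r)$. The
limit is monotone, and $\Psi_f$ is finite and concave, with $\Psi_f(t)\le\Psi_f(0)=\hr(f)$.
Suppose that the conclusion fails, so that $\Psi_\rc(\lambda)<\hr-\delta\lambda$ for some
$\delta>0$.

Put $t_k\df2^{-k}\lambda$ and $f_0\df\rc$. We construct $r_k\nearrow\infty$ so that the
functions $f_{k+1}\df f_k-t_{k+1}\psi_{r_{k+1}}$ satisfy
\begin{equation}\label{PL6.1A}
\Psi_{f_k}(t_k)\,<\,\hr(f_k)-\delta t_k\qquad\forall\,k\ge0\,.
\end{equation}
Suppose that this holds for $k$. Since $\psi_r$ decreases with $r$, any choice of $r_{k+1}$
gives $\Psi_{f_{k+1}}(t_{k+1})\le\Psi_{f_k}(t_k)$. On the other hand, as $r_{k+1}\to\infty$,
\begin{equation*}
\hr(f_{k+1})\,\longrightarrow\,\Psi_{f_k}(t_k/2)
\,\ge\,\tfrac12\bigl(\hr(f_k)+\Psi_{f_k}(t_k)\bigr)\,>\,\Psi_{f_k}(t_k)+\delta t_{k+1}\,.
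\end{equation*}
So \eqref{PL6.1A} holds for $k+1$ if $r_{k+1}$ is large enough.

Let $f\df\lim_kf_k$. Then $f=\rc+h-\lambda$, where $h=\sum_{k\ge1}t_k\chi_{r_k}$ lies in
$\mathscr{H}$ and $h\le\lambda$. Hence $\hr(f)=\pi(f)$ for some $\pi\in\eom$. For $j>k$ we
have
\begin{equation*}
f_k-t_k\psi_{r_{k+1}}\,\le\,f\,\le\,f_k-t_k\psi_{r_j}+t_j\,.
\end{equation*}
Letting $j\to\infty$ in the upper bound gives $\hr(f)\le\Psi_{f_k}(t_k)$. The lower bound and
\eqref{PL6.1A} then give
\begin{equation*}
\hr(f_k)-t_k\,\pi(\psi_{r_{k+1}})\,\le\,\pi(f)\,<\,\hr(f_k)-\delta t_k\,.
\end{equation*}
Thus $\pi(\psi_{r_{k+1}})>\delta$ for all $k$, which is impossible.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{T6.1}
Under Assumptions~\ref{A2.1} and~\ref{A2.2}, the following are equivalent for each
$\varepsilon\in(0,\infty]$.
\begin{enumerate}
\item[\textup{(a)}] $\rc+h$ is solvable for every $h\in\Cc_b(\cZ)$ with $\osc h<\varepsilon$.
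\item[\textup{(b)}] $\rc+h$ is solvable for every $h\in\mathscr{H}$ with $\sup h<\varepsilon$.
\item[\textup{(c)}] $\varrho_\infty\ge\hr+\varepsilon$.
\item[\textup{(d)}] Some $\trc$ equivalent to $\rc$ satisfies $\Lambda(\trc)\ge\hr+\varepsilon$.
\end{enumerate}
In particular, all sufficiently small bounded continuous perturbations of $\rc$ are solvable
if and only if $\rc$ is equivalent to a near-monotone cost.
\end{theorem}

\begin{proof}
The equivalence of (c) and (d) is Theorem~\ref{T4.1}, and (a) clearly implies (b).

Assume (c), and let $\osc h<\varepsilon$. Take a minimizing sequence $\pi_n\in\eom$ for
$\rc+h$ which converges vaguely to some $\zeta\in\cone$, and put $m\df1-\zeta(\cZ)$. By
\eqref{E-inf}, and by lower semicontinuity applied to $h-\inf h$,
\begin{equation}\label{PT6.1A}
\begin{aligned}
\liminf_{n\to\infty}\,\pi_n(\rc+h)&\,\ge\,\zeta(\rc+h)+m\,(\varrho_\infty+\inf h)\\
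&\,\ge\,(1-m)\,\hr(\rc+h)+m\,(\varrho_\infty+\inf h)\,.
\end{aligned}
\end{equation}
Since $\varrho_\infty+\inf h>\hr+\sup h\ge\hr(\rc+h)$, we must have $m=0$, and $\zeta$ is a
minimizer. This proves (a).

Now assume (b), and fix $\lambda\in(0,\varepsilon)$. We show that
$\varrho_\infty\ge\hr+\lambda$. Taking $h=0$ gives an optimal stable control $\hat v$, for
which we use the notation of Section~\ref{S5}. Put $\rc_\circ\df\rc-\hr$, so that
$\hat\pi(\rc_\circ)=0$ and $\xi(\rc_\circ)\ge0$ on $\cone$. By Lemma~\ref{L6.1}, the numbers
$\kappa_r\df\hr-\hr(\rc-\lambda\psi_r)$ tend to zero. By their definition,
\begin{equation}\label{PT6.1B}
\xi(\rc_\circ)\,\ge\,\lambda\,\xi(\psi_r)-\kappa_r\,\xi(\cZ)
\,=\,(\lambda-\kappa_r)\,\xi(\cZ)-\lambda\,\xi(\chi_r)\qquad\forall\,\xi\in\cone\,.
\end{equation}
For $\zeta\in\cone$ define the lower semicontinuous envelope
\begin{equation*}
\Gamma(\zeta)\,\df\,\sup_{\sO}\ \inf_{\theta\in\sO\cap\cone}\,\theta(\rc_\circ)\,,
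\end{equation*}
where $\sO$ runs over the vague neighborhoods of $\zeta$. It is positively homogeneous, and
$0\le\Gamma(\zeta)\le\zeta(\rc_\circ)$.

\emph{Step 1.} Suppose that $\xi_n\to\zeta$ vaguely in $\cone$, that
$\xi_n(\rc_\circ)\to J<\infty$, and that $\xi_n(\cZ)\to\zeta(\cZ)+m<\infty$. We claim that
\begin{equation}\label{PT6.1C}
J\,\ge\,\Gamma(\zeta)+\lambda m\,.
\end{equation}
This is trivial if $\xi_n(\cZ)\to0$. Otherwise we may normalize, and assume that
$\xi_n\in\eom$. Given $\sO$, take $M$ and $\theta_n$ from Lemma~\ref{L5.4}, and let
\begin{equation*}
\xi_n'\,\df\,\xi_n-\theta_n+M\hat\pi\,.
\end{equation*}
This measure is nonnegative, so it belongs to $\cone$. Its mass is at most $1+M$, and
$\xi_n'(\psi_r)\ge\xi_n(\psi_r)$ because $\bar\theta_n\le M\hat\mu$. Thus \eqref{PT6.1B} gives
\begin{equation*}
\xi_n(\rc_\circ)-\theta_n(\rc_\circ)\,=\,\xi_n'(\rc_\circ)
\,\ge\,\lambda\,\xi_n(\psi_r)-(1+M)\kappa_r\,.
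\end{equation*}
We have $\xi_n(\psi_r)\to1-\zeta(\chi_r)\ge m$, and $M$ does not depend on $n$ or $r$. Letting
$n\to\infty$ and then $r\to\infty$, we obtain
\begin{equation}\label{PT6.1D}
\limsup_{n\to\infty}\,\theta_n(\rc_\circ)\,\le\,J-\lambda m\,.
\end{equation}
Since $\theta_n\in\sO$ for large $n$, and $\sO$ is arbitrary, \eqref{PT6.1C} follows.

\emph{Step 2.} We claim that
\begin{equation}\label{PT6.1E}
\Gamma(\zeta)\,=\,\zeta(\rc_\circ)\qquad\forall\,\zeta\in\cone\,.
\end{equation}
We may assume that $\Gamma(\zeta)<\infty$. The vague topology on nonnegative measures is
metrizable, so there are $\xi_n\in\cone$ with $\xi_n\to\zeta$ and
$\xi_n(\rc_\circ)\to\Gamma(\zeta)$. Choosing $r$ with $\kappa_r<\lambda$ in \eqref{PT6.1B}
shows that the masses $\xi_n(\cZ)$ are bounded. Along a subsequence, Step~1 applies with
$J=\Gamma(\zeta)$, and it forces $m=0$. So $\xi_n\to\zeta$ weakly along this subsequence. As
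$\rc_\circ$ is continuous and bounded below, $\zeta(\rc_\circ)\le\Gamma(\zeta)$.

Finally, let $\xi_n\in\eom$ converge vaguely to $\zeta$, and let $m=1-\zeta(\cZ)$. Along any
subsequence on which $\xi_n(\rc)$ has a finite limit, \eqref{PT6.1C} and \eqref{PT6.1E} give
\begin{equation*}
\lim_{n\to\infty}\xi_n(\rc)\,\ge\,\hr+\zeta(\rc_\circ)+\lambda m\,=\,\zeta(\rc)+(\hr+\lambda)\,m\,.
\end{equation*}
Hence $\varrho_\infty\ge\hr+\lambda$. Letting $\lambda\nearrow\varepsilon$ proves (c).
\end{proof}

By Definition~\ref{D2.2}, $\varrho_\infty=\infty$ means that no mass is lost along sequences
of bounded cost. So the case $\varepsilon=\infty$ reads as follows.

\begin{corollary}\label{C6.1}
The following are equivalent: $\rc+h$ is solvable for every $h\in\Cc_b(\cZ)$; the set
$\{\pi\in\eom\colon\pi(\rc)\le k\}$ is tight for every $k$; $\rc$ is equivalent to a coercive
cost.
\end{corollary}

For costs with a limit at infinity, no change of the cost is needed to state the result.

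\begin{corollary}\label{C6.2}
Suppose that $\rc-\lambda\in\Cc_0(\cZ)$ for some $\lambda\in\RR$. Then all sufficiently small
bounded continuous perturbations of $\rc$ are solvable if and only if $\rc$ is near-monotone
or $\eom$ is tight.
\end{corollary}

\begin{proof}
For this $\lambda$, \eqref{E-inf} holds with equality. So $\varrho_\infty=\lambda=\Lambda(\rc)$
if $\eom$ is not tight, while $\varrho_\infty=\infty$ if it is.
\end{proof}

\begin{remark}
The perturbations cannot be omitted from Theorem~\ref{T6.1}. The cost $\rc\equiv0$ is
solvable, but it has $\varrho_\infty=\hr=0$ unless $\eom$ is tight.
\end{remark}

\subsection{Optimality over all admissible controls}
The splicing construction applies equally to discounted occupation measures.

\begin{theorem}\label{T6.2}
Under Assumptions~\ref{A2.1} and~\ref{A2.2}, and for each $\varepsilon\in(0,\infty]$, the cost
$\rc+h$ is strongly solvable for every $h\in\Cc_b(\cZ)$ with $\osc h<\varepsilon$ if and only
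if $\varrho^\flat_\infty\ge\hr+\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that $\varrho^\flat_\infty\ge\hr+\varepsilon$ and $\osc h<\varepsilon$. Then $\rc+h$ is
solvable by Theorem~\ref{T6.1}. If $\alpha_n\searrow0$ and
$\xi_n\in\eom_{\alpha_n}(\delta_x)$ converge vaguely, then \eqref{PT6.1A} holds for
$\{\xi_n\}$ with $\varrho^\flat_\infty$ in place of $\varrho_\infty$. So
$\liminf_n\xi_n(\rc+h)\ge\hr(\rc+h)$, which gives strong solvability.

For the converse, fix $\lambda\in(0,\varepsilon)$. Condition (b) of Theorem~\ref{T6.1} holds,
so we may use the notation of its proof, and \eqref{PT6.1E}. Let $\alpha_n\searrow0$. Since
$\rc+\lambda\chi_r$ is strongly solvable, for any $v_n\in\Usm$ we have
\begin{equation*}
\liminf_{n\to\infty}\,R^{v_n}_{\alpha_n}(\rc_\circ-\lambda\psi_r)_{v_n}(y)\,\ge\,-\kappa_r
\qquad\forall\,y\in\Rd\,.
\end{equation*}
Hence, by (P4) and Fatou's lemma, for each fixed $\eta\in\cP(\Rd)$,
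\begin{equation}\label{PT6.2A}
\liminf_{n\to\infty}\ \inf_{\xi\in\eom_{\alpha_n}(\eta)}\,\xi(\rc_\circ-\lambda\psi_r)
\,\ge\,-\kappa_r\,.
\end{equation}

Let $\xi_n\in\eom_{\alpha_n}(\delta_x)$ converge vaguely to $\zeta$, with
$\xi_n(\rc_\circ)\to J<\infty$, and let $m=1-\zeta(\cZ)$. Given a neighborhood $\sO$ of
$\zeta$, take $M$ and $\theta_n$ from Lemma~\ref{L5.4}, and define
\begin{equation*}
\tilde\theta_n\,\df\,\bar\theta_nR^{\hat v}_{\alpha_n}\otimes\hat v\,,\qquad
\xi_n'\,\df\,\xi_n-\theta_n+\tilde\theta_n+M\hat\pi\,.
\end{equation*}
The measure $\xi_n'$ is nonnegative, has mass $1+M$, and satisfies
$\xi_n'(\psi_r)\ge\xi_n(\psi_r)$. Both $\theta_n$ and $\tilde\theta_n$ integrate
$\Ag\varphi-\alpha_n\varphi$ to $-\alpha_n\bar\theta_n(\varphi)$. Therefore
\begin{equation*}
\frac{\xi_n'}{1+M}\,\in\,\eom_{\alpha_n}(\eta)\,,\qquad
\text{where}\quad\eta\,\df\,\frac{\delta_x+M\hat\mu}{1+M}\,.
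\end{equation*}
Moreover, by the mean ergodic theorem in $L^1(\hat\mu)$,
\begin{equation*}
\abs{\tilde\theta_n(\rc_\circ)}\,\le\,
M\,\hat\mu\bigl(\abs{R^{\hat v}_{\alpha_n}\rc_{\hat v}-\hr}\bigr)\,\longrightarrow\,0\,.
\end{equation*}
Applying \eqref{PT6.2A} to $\xi_n'/(1+M)$ and letting $r\to\infty$, we again obtain
\eqref{PT6.1D}. Thus $J\ge\Gamma(\zeta)+\lambda m=\zeta(\rc_\circ)+\lambda m$. Subsequences with
$\alpha_n=0$ are covered by Theorem~\ref{T6.1}. So $\varrho^\flat_\infty\ge\hr+\lambda$, and we
let $\lambda\nearrow\varepsilon$.
\end{proof}

Since \eqref{E-opt} lies between strong solvability and solvability, the two theorems give
the following.

\begin{corollary}\label{C6.3}
Let $\varepsilon\in(0,\infty]$. For \eqref{E-opt} to hold for all costs $\rc+h$ with
$h\in\Cc_b(\cZ)$ and $\osc h<\varepsilon$, it is sufficient that
$\varrho^\flat_\infty\ge\hr+\varepsilon$, and it is necessary that $\rc$ be equivalent to a
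cost $\trc$ with $\Lambda(\trc)\ge\hr+\varepsilon$.
\end{corollary}

\section{The HJB equation}\label{S7}

In this section $\nu$ has compact support. This is needed only for the regularity of
potentials, which we establish first. Recall the kernel $H$ associated with
$\hat v\in\Ussm$ in Section~\ref{S5}.

\begin{lemma}\label{L7.1}
Suppose that $\nu$ has compact support. Let $f\in L^1(\hat\mu)$ be a locally bounded Borel
function with $\hat\mu(f)=0$. Then $H\abs{f}$ is locally bounded, $Hf\in\Sobl^{2,p}(\Rd)$ for
all $p\in(1,\infty)$, and $\Ag_{\hat v}Hf=-f$ a.e. For all $r$ and $p$ there are $r'$ and $C$,
independent of $\hat v$ and $f$, such that
\begin{equation}\label{EL7.1A}
\norm{Hf}_{\Sob^{2,p}(B_r)}\,\le\,
C\biggl(\frac{\hat\mu(\abs{f})}{\hat\mu(B_1)}+\norm{f}_{L^\infty(B_{r'})}\biggr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be supported in $B_l$, and let $w$ belong to $\Sobl^{2,p}(\Rd)$ for all $p<\infty$.
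Put $\Lg w\df a^{ij}\partial_{ij}w+b^i_{\hat v}\partial_iw-w$. By Minkowski's inequality,
\begin{equation}\label{PL7.1A}
\norm{\Lg w}_{L^q(B_r)}\,\le\,\norm{\Ag_{\hat v}w}_{L^q(B_r)}
+\bigl(1+2\nu(\Rd)\bigr)\norm{w}_{L^q(B_{r+l})}\,,\qquad q\ge1\,.
\end{equation}
In $B_{r+1}$ write $w=w_1+w_2$, where $\Lg w_2=0$ and $w_1$ vanishes on the boundary. By the
Gaussian upper bound in \cite{Aronson}, the Green function of $\Lg$ in $B_{r+1}$ is bounded in
$L^{1+1/d}$ in its first variable, uniformly in the second. So
$\norm{w_1}_{L^{1+1/d}}\le C\norm{\Lg w}_{L^1(B_{r+1})}$. Also,
$\sup_{B_r}\abs{w_2}\le C\norm{w_2}_{L^1(B_{r+1})}$ by \cite[Theorem~9.20]{GT}. With
\eqref{PL7.1A} for $q=1$, this bounds $w$ in $L^{1+1/d}(B_r)$. We then apply \eqref{PL7.1A},
the interior estimate \cite[Theorem~9.11]{GT}, and Sobolev embedding finitely many times, and
obtain
\begin{equation}\label{PL7.1B}
\norm{w}_{\Sob^{2,p}(B_r)}\,\le\,
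C\bigl(\norm{w}_{L^1(B_{r'})}+\norm{\Ag_{\hat v}w}_{L^\infty(B_{r'})}\bigr)\,,
\end{equation}
with $r'$ and $C$ independent of $\hat v$.

Let $g$ be a bounded Borel function with compact support. By Lemma~\ref{L5.2}, $Gg$ is
bounded, and $Gg=g+Hg-s\,\hat\mu(g)/\hat\mu(s)$. So (P1) applies to $Hg=PGg$, and gives
\begin{equation*}
\Ag_{\hat v}Hg\,=\,-g+\frac{\hat\mu(g)}{\hat\mu(s)}\,s\,.
\end{equation*}
By \eqref{PL7.1B} and the third bound in \eqref{EL5.2A}, $Hg$ satisfies \eqref{EL7.1A} with $g$
in place of $f$. Take $g=f^\pm\Ind_{B_n}$ and let $n\to\infty$. The functions $Hg$ converge
monotonically, and weakly in $\Sobl^{2,p}(\Rd)$. Subtracting the two limits proves the lemma.
\end{proof}

\begin{theorem}\label{T7.1}
In addition to Assumptions~\ref{A2.1} and~\ref{A2.2}, suppose that $\nu$ has compact support
and that $\varrho_\infty>\hr$. Then there is a function $V_*$, belonging to
$\Sobl^{2,p}(\Rd)$ for all $p\in(1,\infty)$, with the following properties.
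\begin{enumerate}
\item[\textup{(a)}] It solves
\begin{equation}\label{ET7.1A}
\min_{u\in\Act}\,\bigl[\Ag V_*(x,u)+\rc(x,u)\bigr]\,=\,\hr\qquad\text{a.e.\ in }\Rd\,.
\end{equation}
\item[\textup{(b)}] The function $g\df\Ag V_*+\rc-\hr$ has a continuous nonnegative version,
and $\pi(\rc)=\hr+\pi(g)$ for every $\pi\in\eom$.
\item[\textup{(c)}] A control $v\in\Usm$ is an optimal stable control if and only if it attains
the minimum in \eqref{ET7.1A} for a.e.\ $x$. In particular, a non-relaxed optimal stable control
exists.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions of Theorem~\ref{T6.1} hold with $\varepsilon=\varrho_\infty-\hr$. We fix
$\lambda\in(0,\varepsilon)$ and an optimal stable control $\hat v$, and use the notation of that
proof. Let $V_*\df H(\rc_{\hat v}-\hr)$. By Lemma~\ref{L7.1}, $g_{\hat v}=0$ a.e. For the
measures in \eqref{EL5.3A}, It\^o's formula gives $T\omega(\Ag V_*)=\beta(V_*)-\gamma(V_*)$.
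Consequently
\begin{equation}\label{PT7.1A}
\theta(\rc_\circ)\,=\,\omega(\rc_\circ)+\frac{\beta(V_*)-\gamma(V_*)}{T}\,=\,\omega(g)\,.
\end{equation}

(a) Let $v$ be a measurable selector of the minimum of the continuous function
$\langle b(x,u),\nabla V_*(x)\rangle+\rc(x,u)$ over $u$. Then $g_v\le g_{\hat v}=0$ a.e. Apply
Lemma~\ref{L5.3} to $v$ and $\gamma=\vartheta$. Since $\theta(\rc_\circ)\ge0$, \eqref{PT7.1A}
gives $\int_0^\varsigma\abs{g_v(X_t)}\,\D t=0$ almost surely. As $\delta$ and $T$ are arbitrary,
$\vartheta R^v_1(\abs{g_v})=0$. So $g_v=0$ a.e.\ by (P2), which is \eqref{ET7.1A}.

(b) By (a), $g$ agrees for a.e.\ $x$ with the excess of $\langle b,\nabla V_*\rangle+\rc$ over
its minimum in $u$. This is the required version. Let $\pi\in\eom$, and carry out the proof of
Lemma~\ref{L5.4} for the constant sequence $\xi_n=\pi$. For every neighborhood $\sO$ of $\pi$ and
all small $\delta>0$, it gives $\omega\le\pi$ with $\omega(\cZ)\ge1-2\delta$, and a corresponding
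$\theta\in\sO$ with $\theta\le\pi+M\hat\pi$. By \eqref{PT7.1A}, $\theta(\rc_\circ)\le\pi(g)$. So
$\pi(\rc_\circ)=\Gamma(\pi)\le\pi(g)$ by \eqref{PT6.1E}. Conversely,
$\pi-\theta+M\hat\pi\in\cone$, and therefore
\begin{equation*}
\pi(\rc_\circ)\,\ge\,\theta(\rc_\circ)\,=\,\omega(g)\,\ge\,\pi(g\wedge k)-2\delta k
\qquad\forall\,k>0\,.
\end{equation*}
Let $\delta\to0$ and then $k\to\infty$.

(c) If $v$ is an optimal stable control, then $\pi_v(g)=0$ by (b), so $g_v=0$ a.e.\ by (P2).
Conversely, suppose that $g_v=0$ a.e. In view of (b), it suffices to show that $v$ is stable.
Apply Lemma~\ref{L5.3} with $\gamma=\vartheta$ and $\delta=\frac12$. Then
$\theta(\cZ)\ge\frac12$, and $\theta(\rc_\circ)=0$ by \eqref{PT7.1A}. If $r$ is such that
$\kappa_r\le\lambda/2$, then \eqref{PT6.1B} gives $\theta(\chi_r)\ge\frac14$. By \eqref{EL5.3B},
\begin{equation*}
\liminf_{T\to\infty}\,\frac1T\int_0^T\vartheta P^v_t(\chi_r)\,\D t\,\ge\,\frac14\,.
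\end{equation*}
So the time averages of $\vartheta P^v_t$ have a nonzero vague limit point $\mu$. Since $R^v_1$
maps bounded functions to continuous ones, $\mu R^v_1\le\mu$. The masses are equal, so $\mu$ is
invariant and $v\in\Ussm$.
\end{proof}

\subsection{A converse Lyapunov theorem}
The equivalent cost of Theorem~\ref{T4.1} is only lower semicontinuous. The HJB equation
provides a continuous one, which differs from $\rc$ by a term of the form $\Ag V$.

\begin{theorem}\label{T7.2}
Under the hypotheses of Theorem~\ref{T7.1} there is a function $V$, belonging to
$\Sobl^{2,p}(\Rd)$ for all $p\in(1,\infty)$, such that $\rc+\Ag V$ has a version $\trc$ which is
continuous, equivalent to $\rc$, and near-monotone. If $\varrho_\infty=\infty$, then $V$ can be
chosen so that $\trc$ is coercive.
\end{theorem}

\begin{proof}
Let $0<\lambda<\varrho_\infty-\hr$ and $r\ge1$. The cost $\rc+\lambda\chi_r$ has the same cost at
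infinity as $\rc$, and its optimal value is at most $\hr+\lambda$. So Theorem~\ref{T7.1} applies
to it, and gives $V$ and a continuous $g\ge0$ such that
\begin{equation}\label{PT7.2A}
\rc+\Ag V\,=\,\hr(\rc-\lambda\psi_r)+\lambda\psi_r+g\qquad\text{a.e.}
\end{equation}
By part (b) of that theorem, the right-hand side is equivalent to $\rc$. By Lemma~\ref{L6.1}, it
is near-monotone if $r$ is large.

Now let $\varrho_\infty=\infty$. For $k\ge1$ put $\lambda_k\df4^k$, and use Lemma~\ref{L6.1} to
choose $r_k\ge k$ with $\hr(\rc-2\lambda_k\psi_{r_k})\ge\hr-1$. Let $V_k$ be the function in
\eqref{PT7.2A} for $\lambda_k$ and $r_k$, let $\trc_k$ be the right-hand side there, and let
$v_k$ be the optimal stable control used to construct $V_k$. Then
\begin{equation*}
\pi_{v_k}(\rc-\lambda_k\psi_{r_k})\,\le\,\hr\,,\qquad
\pi_{v_k}(\rc-2\lambda_k\psi_{r_k})\,\ge\,\hr-1\,.
\end{equation*}
Hence $\lambda_k\pi_{v_k}(\psi_{r_k})\le1$ and $\pi_{v_k}(\rc)\le\hr+1$. So $\{\pi_{v_k}\}$ is
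tight by Corollary~\ref{C6.1}, and $\inf_k\mu_{v_k}(B_1)>0$ by (P2). On any fixed ball,
$\psi_{r_k}$ vanishes for all large $k$. It now follows from \eqref{EL7.1A} that $\{V_k\}$ is
bounded in $\Sob^{2,p}(B_r)$ for all $r$ and $p$. In particular the gradients $\nabla V_k$, and
with them the functions $\trc_k$, are locally bounded uniformly in $k$.

Put $V\df\sum_{k\ge1}2^{-k}V_k$ and $\trc\df\sum_{k\ge1}2^{-k}\trc_k$. Then $\trc$ is continuous,
and $\trc=\rc+\Ag V$ a.e. Since $\trc_k\ge\hr-1+4^k\psi_{r_k}$, the function $\trc$ is coercive,
and it is equivalent to $\rc$ by monotone convergence.
\end{proof}

\begin{remark}
Suppose that $\nu$ has compact support and that $\rc+h$ is solvable for all $h\in\Cc_b(\cZ)$.
Take $V$ and the coercive $\trc$ from Theorem~\ref{T7.2}, and put $\Vo\df-V$ and
$\mathcal{K}\df\{2\rc>\trc\}\subset\cZ$. Then $\rc$ is coercive on the open set $\mathcal{K}$,
and
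\begin{equation*}
\Ag\Vo\,\le\,-\tfrac12\trc\quad\text{a.e.\ on }\mathcal{K}^c\,,\qquad
\Ag\Vo\,\le\,1+\rc\quad\text{a.e.\ on }\mathcal{K}\,.
\end{equation*}
These are the inequalities of the structural hypothesis, in the form \cite[(4.1)]{APZ20} in
which they are used. That hypothesis also requires $\Vo$ to be nonnegative, coercive, and of
class $\Cc^2$, which we do not assert. The conclusion drawn there from nonnegativity, that
$\pi(\rc)$ controls the average of a coercive function, is supplied here by the identity
$\pi(\trc)=\pi(\rc)$.
\end{remark}

\end{document}
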